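# On how fast the geometric median can approach the mean in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwank and Drton showed that, under finite-range dependence and bounds on moments and densities, every component of the geometric median $\mathbf m_p$ of $(X_1,\dots,X_p)$ lies within $\mathcal O(1/p)$ of the corresponding mean. We determine how far this rate can improve for an individual distribution. Suppose that the components are independent, have uniformly bounded densities and fourth moments, and have average variance tending to $\bar\sigma^2$. Then $\limsup_p p^{-1/2}\log|m_{p,i}-\mu_i|=-\bar\sigma a_i$, where $a_i$ is the radius of the largest interval around zero on which the characteristic function of $X_i-\mu_i$ is real. Thus decay faster than every $e^{-K\sqrt p}$ forces symmetry, and every finite exponent $K$ occurs for an asymmetric law. If the components are also identically distributed, the sets $S$ that can be the set of dimensions $p\ge2$ in which mean and geometric median of an asymmetric law coincide are exactly those with $\sum_{p\in S}p^{-1/2}<\infty$.

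## 1 Introduction

When the geometric median serves as a robust substitute for the mean, the gap between the two population quantities is a bias that no amount of data removes. Schwank and Drton (2025) found that high dimension shrinks this gap. For independent components, the bias of a fixed component is asymptotically a multiple of its third central moment divided by the dimension $p$. At the other extreme, a symmetric component has no bias at all. This leaves open how small the bias can be for a law that has no skewness and yet is not symmetric.

We answer this question for independent components with uniformly bounded densities and fourth moments and a convergent average variance. Each further vanishing odd moment gains a factor $1/p$, but the improvement stops at the scale $e^{-K\sqrt p}$. The bias of every asymmetric component exceeds $e^{-K\sqrt p}$ for some $K$ and infinitely many $p$, and we identify the critical $K$ exactly. The bias can nevertheless be zero in infinitely many dimensions, and for iid components we characterize the possible sets of such dimensions. For instance, agreement of mean and geometric median whenever $p$ is a square implies symmetry, while agreement whenever $p$ is a cube does not.

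Related work and limitations are covered in the last section. The appendix contains all proofs.

## 2 Background and notation

For a sequence $(X_j)_{j\in\mathbb N}$, let $\mathbf X_p:=(X_1,\dots,X_p)$, $\mu_j:=\mathrm E[X_j]$ and $\boldsymbol\mu_p:=\mathrm E[\mathbf X_p]$. The geometric median $\mathbf m_p=(m_{p,j})_{j\le p}$ minimizes $\mathbf m\mapsto\mathrm E\|\mathbf X_p-\mathbf m\|$, where $\|\cdot\|$ is the Euclidean norm.

The sequence is $M$-dependent if $(X_j)_{j\le k}$ is independent of $(X_j)_{j>k+M}$ for every $k$. We write $\mathcal D(M,q)$ for the class of $M$-dependent sequences whose components have uniformly bounded Lebesgue densities and satisfy $\sup_j\mathrm E|X_j|^q<\infty$. The density bound keeps the variances away from zero, so these are the sequences considered by Schwank and Drton.

For such sequences and $p\ge M+2$, the geometric median is unique (Milasevic and Ducharme, 1987). The objective is convex and differentiable, so $\mathbf m_p$ is characterized by
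$$\mathrm E\left[\frac{\mathbf X_p-\mathbf m_p}{\|\mathbf X_p-\mathbf m_p\|}\right]=\mathbf 0.\tag{1}$$
We use the following theorem of Schwank and Drton (2025): for every sequence in $\mathcal D(M,3)$ there is a constant $B$ such that, for all $p$,
$$\|\mathbf m_p-\boldsymbol\mu_p\|_\infty\le B/p.\tag{2}$$

A random variable is called symmetric if it is symmetric about its mean. We set $\log0:=-\infty$ and $x_+:=\max(x,0)$, and write $\mathrm i$ for the imaginary unit. Complex powers and logarithms are principal branches. The positive constants $K$ and $\kappa$ may change from line to line. They may depend on the law of the sequence, but never on $p$.

## 3 Theoretical results

Table 1 summarizes the results of this section. The first three rows concern one component $Y:=X_i-\mu_i$ under the following assumption.

**Assumption 3.1.** The sequence belongs to $\mathcal D(M,4)$ and $\frac1p\sum_{j\le p}\operatorname{Var}[X_j]\to\bar\sigma^2$. The index $i$ is fixed, and $X_i$ is independent of $(X_j)_{j\ne i}$.

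The last requirement is automatic when $M=0$. The relevant measure of symmetry is the following.

**Definition 3.2.** The *symmetry radius* of $X_i$ is
$$a_i:=\sup\{v\ge0:\ \mathrm E[\sin(uY)]=0\text{ for all }u\in[0,v]\}\in[0,\infty].$$

A centered law is symmetric exactly when its characteristic function is real. Hence $a_i=\infty$ if and only if $X_i$ is symmetric.

| Law | Result | Reference |
|---|---|---|
| First nonzero odd moment of $Y$ has order $2k+1$ | Bias of exact order $p^{-k}$ | Proposition 3.4 |
| $Y$ asymmetric | $\limsup_p p^{-1/2}\log\lvert m_{p,i}-\mu_i\rvert=-\bar\sigma a_i>-\infty$ | Theorem 3.7 |
| $Y$ symmetric | Bias zero for large $p$ | Lemma 3.3 |
| Asymmetric and iid in $\mathcal D(0,4)$ | $\{p\ge2:\mathbf m_p=\boldsymbol\mu_p\}=S$ is possible iff $\sum_{p\in S}p^{-1/2}<\infty$ | Theorem 3.8 |

*Table 1: Possible behavior of the bias.*

The other components enter the $i$-th equation in (1) only through a random radius. Define
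$$R_p^2:=\sum_{j\le p,\,j\ne i}(X_j-m_{p,j})^2,\qquad r_p^2:=\sum_{j\le p,\,j\ne i}\operatorname{Var}[X_j],\qquad\Phi(x):=\mathrm E\left[\frac{Y}{\sqrt{Y^2+x^2}}\right]\quad(x>0).$$
Then $r_p\sim\bar\sigma\sqrt p$, and $R_p-r_p$ is bounded in $L^2$ (Lemma A.1). Because we study very small biases, we need a linearization whose error is relative.

**Lemma 3.3.** *Under Assumption 3.1, $m_{p,i}-\mu_i=(1+o(1))\,r_p\,\mathrm E[\Phi(R_p)]$.*

Expanding $\Phi$ in powers of $1/x$ gives the polynomial rates. The case $k=1$ below agrees with the expansion of Schwank and Drton.

**Proposition 3.4.** *Let Assumption 3.1 hold and let $k\ge1$. If $\mathrm E|Y|^{2k+1}<\infty$ and $\mathrm E[Y^{2j+1}]=0$ for $0\le j<k$, then*
$$m_{p,i}-\mu_i=\binom{-1/2}{k}\frac{\mathrm E[Y^{2k+1}]}{(\bar\sigma^2p)^k}+o(p^{-k}).$$

If $\mathrm E[e^{\delta|Y|}]<\infty$ for some $\delta>0$, the characteristic function is analytic in a strip. An asymmetric $Y$ then has a nonzero odd moment, and its bias has exact order $p^{-k}$ for some $k$. With heavier tails, all odd moments of an asymmetric law can vanish, and no expansion in $1/p$ detects the bias. For a lower bound covering every asymmetric law, we use the fact that $\Phi$ is the Laplace transform of a bounded function whose support begins at $a_i$.

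**Lemma 3.5.** *Let Assumption 3.1 hold with $a_i<\infty$. The function $H(x):=e^{a_ix}\Phi(x)$ is bounded on $(0,\infty)$ and extends holomorphically to $\operatorname{Re}z>0$, where $|H(z)|\le\mathrm E|Y|/\operatorname{Re}z$. For every $\delta>0$, the function $e^{\delta x}H(x)$ is unbounded on $[1,\infty)$.*

This does not yet bound $|\mathrm E[\Phi(R_p)]|$ from below, since $\Phi$ may change sign infinitely often and the average over $R_p$ may cancel. We therefore find points at which $H$ is both fairly large and nearly constant.

**Lemma 3.6.** *In the setting of Lemma 3.5, let $0<\varepsilon<1$. There are arbitrarily large $x_0$ with $|H(x_0)|\ge e^{-\varepsilon x_0}$ and*
$$|H(x)-H(x_0)|\le4\varepsilon\,|H(x_0)|\,|x-x_0|\,e^{\varepsilon(x_0-x)_+}\qquad\text{for all }x>0.$$

The bound grows only linearly to the right of $x_0$. This matters because the upper tail of $R_p$ may be heavy, while its lower tail is always sub-Gaussian. Choosing $p$ with $r_p$ close to $x_0$ yields the first main result.

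**Theorem 3.7.** *Under Assumption 3.1,*
$$\limsup_{p\to\infty}\frac{\log|m_{p,i}-\mu_i|}{\sqrt p}=-\bar\sigma a_i.$$
*In particular, if $X_i$ is not symmetric and $K>\bar\sigma a_i$, then $\|\mathbf m_p-\boldsymbol\mu_p\|_\infty\ge e^{-K\sqrt p}$ for infinitely many $p$.*

The second main result shows that "infinitely many $p$" cannot be replaced by "all large $p$". It also says precisely how often the bias can vanish.

**Theorem 3.8.** *For a set $S\subseteq\{2,3,\dots\}$, the following are equivalent.*

1. *There is an iid sequence in $\mathcal D(0,4)$ with $X_1$ not symmetric and $\{p\ge2:\mathbf m_p=\boldsymbol\mu_p\}=S$.*
2. *$\sum_{p\in S}p^{-1/2}<\infty$.*

*If they hold and $\nu>4$, the sequence can be chosen so that $\mathrm E[X_1]=0$ and $|X_1|$ is distributed as the absolute value of a Student variable with $\nu$ degrees of freedom.*

The proof treats the dimension as a complex variable. The equation $\mathbf m_p=\boldsymbol\mu_p$ says that a certain Laplace transform $F$ vanishes at $p-1$. The Müntz–Szász theorem would then give only $\sum_{p\in S}1/p<\infty$. The exponent $1/2$ arises because $w\mapsto F(w^2)$ extends from a sector to a bounded and nearly holomorphic function on the whole right half-plane.

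## 4 Examples

Biases of size $e^{-K\sqrt p}$ soon fall below Monte Carlo resolution, so we illustrate the results with exact calculations.

**Every exponent occurs.** For $\lambda>6$, let the components be iid with density
$$f_0(x)\,(1+\sin\lambda x),\qquad f_0(x):=\frac{20}{11\pi}\left(\frac{\sin x}{x}\right)^6.$$
This density is bounded, has a finite fourth moment, and has second moment $5/11$. The Fourier transform $\hat f_0$ is a multiple of the sixfold convolution of $1_{[-1,1]}$. It is therefore positive on $(-6,6)$ and zero elsewhere. For $u\ge0$,
$$\mathrm E[\sin(uX_1)]=\tfrac12\big(\hat f_0(\lambda-u)-\hat f_0(\lambda+u)\big)=\tfrac12\hat f_0(\lambda-u).$$
Thus $\mu_1=0$ and $a_1=\lambda-6$. All components of $\mathbf m_p$ are equal, so Theorem 3.7 gives
$$\limsup_{p\to\infty}p^{-1/2}\log\|\mathbf m_p-\boldsymbol\mu_p\|_\infty=-\sqrt{5/11}\,(\lambda-6).$$
This takes every negative value. The value zero is attained by any iid sequence in $\mathcal D(0,4)$ with nonzero skewness.

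**Independence of $X_i$ is needed.** Let $(X_1,X_2)$ be uniform on the triangle whose vertices are the cube roots of unity. Let $X_3,X_4,\dots$ be iid standard normal and independent of this pair. The sequence belongs to $\mathcal D(1,4)$. The component $X_1$ has mean zero and support $[-\frac12,1]$, so it is not symmetric. However, rotating the first two coordinates by $2\pi/3$ preserves the law of $\mathbf X_p$. Uniqueness then gives $m_{p,1}=0=\mu_1$ for all $p\ge3$.

## 5 Discussion

The closest earlier work is that of Schwank and Drton (2025). Their expansion shows that (2) is sharp whenever its leading coefficient is nonzero, and it gives only $o(1/p)$ otherwise. Minsker and Strawn (2024) prove dimension-free upper bounds on the Euclidean bias for several broad classes of distributions. Skewness also enters expansions of extreme geometric quantiles in fixed dimension (Singha et al., 2026). We know of no earlier lower bound on the bias that applies to all asymmetric laws in such a class, and of no earlier description of the dimensions in which the bias vanishes.

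Theorem 3.8 is also a statement about the self-normalized sum $\sum_{j\le p}Y_j/(\sum_{j\le p}Y_j^2)^{1/2}$ of centered iid variables, whose convergence to normality was characterized by Giné et al. (1997). For asymmetric laws with a bounded density and a finite fourth moment, the theorem identifies the possible sets of sample sizes at which this sum has mean zero.

Several tools in the proofs are classical. Laplace integrals like (4) below are standard for moments of self-normalized ratios (Fuchs et al., 2002). The selection of $x_0$ in Lemma 3.6 adapts the method of Pólya peaks (Hayman, 1964). Extensions with a small $\bar\partial$-derivative are the subject of Dyn'kin (1993), and Blaschke products are a standard route to Müntz-type theorems (Borwein and Erdélyi, 1995). The first example combines Stieltjes' sine perturbation with the old observation that distinct characteristic functions can agree on an interval (Feller, 1971, Ch. XV).

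Our results concern the population median. The fourth moments keep the fluctuations of $R_p$ bounded and provide the quadratic remainder in Lemma A.2. We do not treat weaker moment assumptions. For a component that depends on its neighbors, the second example shows that marginal asymmetry alone gives no lower bound.

# Supplementary Material

## A Proofs and additional lemmas

### A.1 Proof of Theorem 3.7

Write $a:=a_i$. By Lemma 3.3 and $r_p\sim\bar\sigma\sqrt p$, it suffices to show that
$$\limsup_{p\to\infty}r_p^{-1}\log\big|\mathrm E[\Phi(R_p)]\big|=-a.\tag{3}$$
The only properties of $R_p$ that we use are those in Lemma A.1. Hence (3) will also hold for
$$R_p^\circ:=\Big(\sum_{j\le p,\,j\ne i}(X_j-\mu_j)^2\Big)^{1/2}.$$
If $a=\infty$, then $Y$ is symmetric, $\Phi\equiv0$, and (3) holds. Assume from now on that $a<\infty$.

**Upper bound.** Since $H$ is bounded, Lemma A.1(b) gives
$$\big|\mathrm E[\Phi(R_p)]\big|\le K\,\mathrm E\big[e^{-aR_p}\big]\le Ke^{-ar_p}\,\mathrm E\big[e^{a(r_p-R_p)_+}\big]\le Ke^{-ar_p}.$$

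**Lower bound.** Let $0<\varepsilon<1$ and take a large $x_0$ from Lemma 3.6. Since $r_p\to\infty$ and $r_{p+1}-r_p\to0$, there is a $p$ with $|r_p-x_0|\le1$. Put $\Delta:=R_p-x_0$. By Lemma A.1(a,b) and the Cauchy–Schwarz inequality, there is a constant $K_1$, independent of $\varepsilon$ and $x_0$, such that
$$\mathrm E|\Delta|\le\mathrm E\big[|\Delta|\,e^{(a+1)(-\Delta)_+}\big]\le K_1.$$
Jensen's inequality then gives $\mathrm E[e^{-a\Delta}]\ge e^{-aK_1}$. We decompose
$$e^{ax_0}\,\mathrm E[\Phi(R_p)]=H(x_0)\,\mathrm E\big[e^{-a\Delta}\big]+\mathrm E\big[e^{-a\Delta}\big(H(R_p)-H(x_0)\big)\big].$$
By Lemma 3.6, the last term is at most $4\varepsilon K_1|H(x_0)|$ in absolute value. Whenever $8\varepsilon K_1\le e^{-aK_1}$, we obtain
$$\big|\mathrm E[\Phi(R_p)]\big|\ge\tfrac12e^{-aK_1}e^{-ax_0}|H(x_0)|\ge\tfrac12e^{-aK_1}e^{-(a+\varepsilon)(r_p+1)}.$$
As $x_0$ can be arbitrarily large, this holds for infinitely many $p$. Letting $\varepsilon\downarrow0$ proves (3). ∎

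### A.2 Proof of Theorem 3.8

Consider an iid sequence in $\mathcal D(0,4)$. Take $i=1$ and put $Y_j:=X_j-\mu_1$, so that $Y=Y_1$. For $t>0$ let
$$g(t):=\mathrm E\big[Ye^{-tY^2}\big],\qquad\phi(t):=\mathrm E\big[e^{-tY^2}\big],\qquad\psi(t):=-\log\phi(t).$$
The function $\psi$ is an increasing bijection of $(0,\infty)$. From $\int_0^\infty t^{-1/2}e^{-ty^2}\,\mathrm dt=\sqrt\pi/|y|$ we get $\int_0^\infty t^{-1/2}|g(t)|\,\mathrm dt\le\sqrt\pi$. Therefore
$$F(z):=\int_0^\infty t^{-1/2}g(t)\,e^{-z\psi(t)}\,\mathrm dt\tag{4}$$
is bounded and holomorphic on $\operatorname{Re}z>0$. The same identity and Fubini's theorem give
$$F(p-1)=\sqrt\pi\;\mathrm E\left[\frac{Y_1}{(Y_1^2+\dots+Y_p^2)^{1/2}}\right]=\sqrt\pi\;\mathrm E[\Phi(R_p^\circ)].\tag{5}$$
By (1) and exchangeability, for $p\ge2$,
$$\mathbf m_p=\boldsymbol\mu_p\iff F(p-1)=0.\tag{6}$$

**Statement 1 implies statement 2.** Suppose that $F(p-1)=0$ for all $p\in S$ and that $\sum_{p\in S}p^{-1/2}=\infty$. The function $\tilde F$ of Lemma A.2 vanishes at $\sqrt{p-1}$ for every $p\in S$. By Lemma A.3, $F(p-1)=\tilde F(\sqrt{p-1})$ is $\mathcal O(e^{-\lambda\sqrt p})$ for every $\lambda>0$. Now (5), together with (3) for $R_p^\circ$, gives $a_1=\infty$. Hence $X_1$ is symmetric.

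**Statement 2 implies statement 1.** We construct a function $\Lambda$ with the required zeros, and then a density for which $F$ is a multiple of $\Lambda$.

*Step 1: the target function.* Put $w_p:=\sqrt{p+3}$. Since $\sum_{p\in S}1/w_p<\infty$, the product
$$\beta(w):=\prod_{p\in S}\frac{w_p-w}{w_p+w}$$
converges locally uniformly on $\operatorname{Re}w>-1$. Its zeros are exactly the $w_p$ with $p\in S$, and $|\beta|\le1$ on $\operatorname{Re}w\ge0$. On $\mathbb C\setminus(-\infty,-4]$ define
$$\Lambda(z):=\beta\big(\sqrt{z+4}\big)\exp\big(-(z+4)^{1/4}\big).$$
Then $\Lambda(p-1)=0$ if and only if $p\in S$. Moreover, $\Lambda(\bar z)=\overline{\Lambda(z)}$ and $|\Lambda(z)|\le\exp(-|z+4|^{1/4}/\sqrt2)$, and $\Lambda$ has continuous boundary values on each side of the slit. Cauchy's formula on a keyhole contour gives
$$\Lambda(z)=\int_4^\infty\frac{\rho(x)}{x+z}\,\mathrm dx,\qquad\rho(x):=-\frac1\pi\operatorname{Im}\Lambda(-x+\mathrm i0).$$

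The function $\rho$ is real and decays faster than every power. Expanding $1/(x+z)$ shows that, for every $n$ and as $z\to+\infty$,
$$\Lambda(z)=\sum_{j<n}(-1)^jz^{-j-1}\int_4^\infty x^j\rho(x)\,\mathrm dx+\mathcal O(z^{-n-1}).$$
Since $\Lambda$ also decays faster than every power, all moments of $\rho$ vanish.

Set $G(s):=\int_4^\infty e^{-sx}\rho(x)\,\mathrm dx$. For $\operatorname{Re}s>0$ and all integers $j,n\ge0$,
$$|G^{(j)}(s)|\le K_{j,n}\min\big(|s|^n,\ e^{-4\operatorname{Re}s}\big).\tag{7}$$
The second bound is immediate. The first follows from the vanishing moments and the inequality $|e^{-u}-\sum_{l<n}(-u)^l/l!|\le|u|^n/n!$ for $\operatorname{Re}u\ge0$. Finally, by Fubini's theorem,
$$\int_0^\infty e^{-zs}G(s)\,\mathrm ds=\Lambda(z)\qquad(z>0).\tag{8}$$

*Step 2: the even part of the density.* Fix $\nu>4$ and let $f_\nu$ be the Student density. It is the density of $\sqrt\Xi\,N$, where $N$ is standard normal and $\nu/\Xi$ is an independent $\chi^2_\nu$ variable. For this law,
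$$\phi(t)=\mathrm E\big[(1+2t\Xi)^{-1/2}\big].$$
The right side is holomorphic on $\mathbb C\setminus(-\infty,0]$.

On the sector $|\arg t|\le3\pi/4$, the argument of $(1+2t\Xi)^{-1/2}$ lies in $[-3\pi/8,3\pi/8]$, and $|1+2t\Xi|$ is comparable to $1+|t|\Xi$ with absolute constants. Since $\mathrm E[\Xi]$ and $\mathrm E[\Xi^{-1/2}]$ are finite, on this sector we have
$$\kappa(1+|t|)^{-1/2}\le\operatorname{Re}\phi(t)\le|\phi(t)|\le K(1+|t|)^{-1/2},\qquad|\phi(t)-1|\le K|t|.$$
So $\psi=-\log\phi$ is holomorphic there and satisfies $|\psi(t)|\le K\log(1+|t|)$.

Now let $\operatorname{Re}t\ge0$ and $t\ne0$. Then $|1+2t\Xi|>1$, so $\operatorname{Re}\psi(t)>0$. Cauchy's estimates on discs of radius $|t|/2$ and the bound on $|\phi|$ give
$$|\psi^{(j)}(t)|\le K_j|t|^{-j}\log(1+|t|),\qquad e^{-4\operatorname{Re}\psi(t)}\le K(1+|t|)^{-2}.\tag{9}$$

*Step 3: the odd part of the density.* For the same $t$, define
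$$\gamma(t):=t^{1/2}\psi'(t)\,G(\psi(t)),$$
and put $\gamma(0):=0$. The derivative $\gamma^{(j)}(t)$ is a finite sum of terms $G^{(l)}(\psi(t))$, each multiplied by a factor built from a power of $t$ and derivatives of $\psi$. By (9), these factors are $\mathcal O(|t|^{-j})$ for $|t|\le1$ and bounded for $|t|\ge1$. Combining (7), with $n=j+1$, and (9) yields
$$|\gamma^{(j)}(t)|\le K_j\min(|t|,|t|^{-2})\qquad(j\ge0).$$

Hence $u\mapsto\gamma(\mathrm iu)$ is smooth on $\mathbb R$, and all its derivatives are integrable. Integration by parts shows that
$$h(y):=\frac1{2\pi}\int_{\mathbb R}\gamma(\mathrm iu)e^{\mathrm iuy}\,\mathrm du$$
is $\mathcal O((1+|y|)^{-n})$ for every $n$. The function $h$ is real because $\gamma(\bar t)=\overline{\gamma(t)}$. Fubini's theorem and Cauchy's formula in the right half-plane give, for $t>0$,
$$\int_0^\infty e^{-ty}h(y)\,\mathrm dy=\frac1{2\pi}\int_{\mathbb R}\frac{\gamma(\mathrm iu)}{t-\mathrm iu}\,\mathrm du=\gamma(t).\tag{10}$$

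*Final step.* Since $f_\nu$ is positive, continuous and has polynomial tails, there is an $\eta>0$ with $\eta|h(x^2)|\le f_\nu(x)$ for all $x$. Let the $X_j$ be iid with density
$$f_\nu(x)+\eta\operatorname{sign}(x)\,h(x^2).$$
This is a bounded probability density with even part $f_\nu$. Thus $|X_1|$ has the asserted law, the sequence lies in $\mathcal D(0,4)$, and $\mathrm E[e^{-tX_1^2}]$ is the function $\phi$ of Step 2. By (10),
$$\mathrm E\big[X_1e^{-tX_1^2}\big]=2\eta\int_0^\infty x\,h(x^2)e^{-tx^2}\,\mathrm dx=\eta\gamma(t).$$
Letting $t\downarrow0$ shows that $\mathrm E[X_1]=0$, so $g=\eta\gamma$. Substituting $s=\psi(t)$ in (4) and using (8) gives $F(z)=\eta\Lambda(z)$ for $z>0$. By (6), $\mathbf m_p=\boldsymbol\mu_p$ holds exactly for $p\in S$. As $F\not\equiv0$, we have $g\not\equiv0$, so $X_1$ is not symmetric. ∎

### A.3 Proof of Proposition 3.4

By Taylor's theorem, for $u\ge0$,
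$$(1+u)^{-1/2}=\sum_{j<k}\binom{-1/2}{j}u^j+\binom{-1/2}{k}u^k\,\vartheta(u),$$
where $0<\vartheta\le1$ and $\vartheta(u)\to1$ as $u\to0$. Insert $u=Y^2/x^2$, multiply by $Y/x$ and take expectations. The terms with $j<k$ vanish, leaving
$$x^{2k+1}\Phi(x)=\binom{-1/2}{k}\mathrm E\big[Y^{2k+1}\vartheta(Y^2/x^2)\big].$$
This is bounded in $x$ and tends to $\binom{-1/2}{k}\mathrm E[Y^{2k+1}]$ as $x\to\infty$. By Lemma A.1, $R_p\to\infty$ in probability and $(r_p/R_p)^{2k+1}\to1$ in $L^1$. Therefore $r_p^{2k+1}\mathrm E[\Phi(R_p)]$ has the same limit. Lemma 3.3 and $r_p^2\sim\bar\sigma^2p$ complete the proof. ∎

### A.4 Proof of Lemma 3.3

Put $b_p:=m_{p,i}-\mu_i$ and
$$\Psi_p(b):=\mathrm E\left[\frac{Y-b}{\sqrt{(Y-b)^2+R_p^2}}\right].$$
Equation (1) gives $\Psi_p(b_p)=0$, and independence of $Y$ and $R_p$ gives $\Psi_p(0)=\mathrm E[\Phi(R_p)]$. The $b$-derivative of the integrand is bounded by $1/R_p$, which is integrable for large $p$ by Lemma A.1(c). By the mean value theorem,
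$$r_p\,\mathrm E[\Phi(R_p)]=b_p\;\mathrm E\left[\frac{r_pR_p^2}{((Y-\xi_p)^2+R_p^2)^{3/2}}\right]$$
for some $\xi_p$ with $|\xi_p|\le|b_p|\le B/p$. The variable inside the last expectation tends to $1$ in probability. It lies between $0$ and $r_p/R_p$, and the latter converges in $L^1$. Its expectation therefore tends to $1$. ∎

### A.5 Proof of Lemma 3.5

Here and in the next proof we use the Phragmén–Lindelöf principle for a quadrant (Boas, 1954, Ch. 1). If a function is holomorphic in a quadrant, continuous on its closure, of at most exponential growth, and bounded in modulus by $V$ on both boundary rays, then it is bounded by $V$ throughout.

The Bessel function $J_0$ satisfies $|J_0|\le1$ on $\mathbb R$. For $x,v>0$ and real $y$ (Watson, 1944),
$$\int_0^\infty e^{-xv}J_0(vy)\,\mathrm dv=\frac1{\sqrt{x^2+y^2}},\qquad J_0(vy)=\frac2\pi\int_0^v\frac{\cos(uy)}{\sqrt{v^2-u^2}}\,\mathrm du.$$
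Let $A(v):=\mathrm E[YJ_0(vY)]$ and $s(u):=\mathrm E[\sin(uY)]$. The function $A$ is continuous and $|A|\le\mathrm E|Y|$. By Fubini's theorem,
$$\Phi(x)=\int_0^\infty e^{-xv}A(v)\,\mathrm dv,\qquad A(v)=\frac2\pi\int_0^v\frac{s'(u)}{\sqrt{v^2-u^2}}\,\mathrm du.$$
Since $\int_u^xv\,[(x^2-v^2)(v^2-u^2)]^{-1/2}\,\mathrm dv=\pi/2$, the second formula has the inverse
$$s(x)=\int_0^x\frac{vA(v)}{\sqrt{x^2-v^2}}\,\mathrm dv.$$

Thus $A$ vanishes on an interval $[0,x]$ if and only if $s$ does. In particular, $A$ vanishes on $[0,a_i]$, so
$$H(z)=\int_0^\infty e^{-zv}A(a_i+v)\,\mathrm dv.$$
This gives the holomorphic extension and its bound. On $(0,1]$ we also have $|H|\le e^{a_i}$, because $|\Phi|\le1$.

Suppose that $e^{\delta x}H(x)$ were bounded on $[1,\infty)$. The function $e^{\delta z}H(z)$ is also bounded on the line $\operatorname{Re}z=1$. The Phragmén–Lindelöf principle, applied in the two quadrants with vertex $1$, shows that it is bounded on $\operatorname{Re}z\ge1$.

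Now $H(z)/z^2$ is the Laplace transform of $A_2(v):=\int_0^v(v-u)A(a_i+u)\,\mathrm du$. Inversion along the line $\operatorname{Re}z=x$ gives $|A_2(v)|\le Ke^{-(\delta-v)x}$ for every $x\ge1$. Letting $x\to\infty$ shows that $A_2=0$ on $[0,\delta)$. Then $A$, and hence $s$, vanishes on $[0,a_i+\delta]$. This contradicts the definition of $a_i$. ∎

### A.6 Proof of Lemma 3.6

Let $K_0\ge1$ bound $|H|$ on $(0,\infty)$ and on $\operatorname{Re}z\ge1$. For $T>0$ define
$$\omega(z):=\frac{\varepsilon Tz}{T+z},\qquad W(z):=H(z)e^{\omega(z)},\qquad V:=\sup_{x>0}|W(x)|.$$
For $\operatorname{Re}z>0$ we have $|\omega(z)|\le\varepsilon\min(T,|z|)$. On $(0,\infty)$ we have $0<\omega'\le\varepsilon$.

**Choice of $x_0$.** As $T\to\infty$, $\omega(x)\to\varepsilon x$ for every $x$, so $V\to\infty$ by Lemma 3.5. Take $T$ so large that $V>K_0e^\varepsilon$. Since $|W|\le K_0e^\varepsilon$ on $(0,1]$ and $W(x)\to0$ as $x\to\infty$, the supremum is attained at some $x_0>1$. The inequality $V\le K_0e^{\varepsilon x_0}$ shows that $x_0\to\infty$ as $T\to\infty$. We may therefore assume $x_0\ge1+2/\varepsilon$. Also,
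$$|H(x_0)|=Ve^{-\omega(x_0)}\ge e^{-\varepsilon x_0}.$$

**A derivative bound.** On $\operatorname{Re}z=1$ we have $|W(z)|\le K_0e^{\varepsilon|z|}\le Ve^{\varepsilon|\operatorname{Im}z|}$. Apply the Phragmén–Lindelöf principle to $W(z)e^{\mathrm i\varepsilon z}$ in the upper quadrant with vertex $1$, and to $W(z)e^{-\mathrm i\varepsilon z}$ in the lower one. This gives
$$|W(z)|\le Ve^{\varepsilon|\operatorname{Im}z|}\qquad(\operatorname{Re}z\ge1).$$
Cauchy's estimate on discs of radius $1/\varepsilon$ yields $|W'(x)|\le e\,\varepsilon V$ for $x\ge1+1/\varepsilon$.

Put $U(x):=|H(x_0)|e^{\varepsilon(x_0-x)_+}$. Since $0<\omega'\le\varepsilon$, we have $Ve^{-\omega(x)}\le U(x)$. From $H=We^{-\omega}$ and $H'=(W'-\omega'W)e^{-\omega}$ we get
$$|H(x)|\le U(x)\quad(x>0),\qquad|H'(x)|\le4\varepsilon U(x)\quad(x\ge1+1/\varepsilon).$$

**Final step.** If $x\ge x_0-1/\varepsilon$, integrate the second bound between $x$ and $x_0$, where $U$ is at most $U(x)$. If $0<x<x_0-1/\varepsilon$, the first bound gives $|H(x)-H(x_0)|\le2U(x)\le2\varepsilon|x-x_0|U(x)$. ∎

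### A.7 Additional lemmas

**Lemma A.1.** *Under Assumption 3.1, the following hold for $R_p$, and also with $R_p^\circ$ in place of $R_p$.*

*(a) $\mathrm E[(R_p-r_p)^2]\le K$ for all large $p$.*

*(b) $\mathrm P(R_p\le r_p-x)\le e^{-\kappa x^2}$ for all large $p$ and all $x\ge0$.*

*(c) For every $k>0$, $(r_p/R_p)^k\to1$ in $L^1$.*

*Proof.* We use only that the centering is within $B/p$ of the mean in each coordinate. This holds for $R_p$ by (2), and trivially for $R_p^\circ$. The summands $Z_j\ge0$ of $R_p^2$ are $M$-dependent and satisfy $\mathrm E[Z_j^2]\le K$. Hence
$$r_p^2\le\mathrm E[R_p^2]\le r_p^2+B^2/p,\qquad\operatorname{Var}[R_p^2]\le Kp.$$
Since $|R_p-r_p|\le|R_p^2-r_p^2|/r_p$ and $r_p^2\ge\kappa p$, part (a) follows.

For (b) we use the standard lower-tail argument for nonnegative summands (Maurer, 2003). The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\mathrm E[e^{-\lambda(Z_j-\mathrm EZ_j)}]\le e^{K\lambda^2}$ for $\lambda\ge0$. Within each residue class of indices modulo $M+1$, the $Z_j$ are independent. Hölder's inequality across the classes yields
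$$\mathrm E\big[e^{-\lambda(R_p^2-\mathrm ER_p^2)}\big]\le e^{Kp\lambda^2}.$$
For $0\le x\le r_p$, the event $R_p\le r_p-x$ implies $R_p^2\le\mathrm E[R_p^2]-xr_p$. By Chernoff's bound, its probability is at most $\exp(-x^2r_p^2/(4Kp))\le e^{-\kappa x^2}$. For $x>r_p$ the event is empty.

For (c), fix $n>2k$ indices that differ from $i$ and are more than $M$ apart. The corresponding components are independent and so have a bounded joint density. Since $\|\mathbf v\|^{-2k}$ is locally integrable on $\mathbb R^n$, we have $\mathrm E[R_p^{-2k}]\le K$ for large $p$. By the Cauchy–Schwarz inequality and (b),
$$\mathrm E\big[(r_p/R_p)^k\,1_{\{R_p\le r_p/2\}}\big]\le Kr_p^ke^{-\kappa r_p^2/8}\to0.$$
On the complementary event, $(r_p/R_p)^k\le2^k$. By (a), $r_p/R_p\to1$ in probability, and (c) follows. ∎

In the remaining lemmas, $\bar\partial:=\partial/\partial\bar w$.

**Lemma A.2.** *Consider an iid sequence in $\mathcal D(0,4)$ and the function $F$ from (4). There is a bounded $C^1$ function $\tilde F$ on $\operatorname{Re}w>0$ with $\tilde F(w)=F(w^2)$ for $|\arg w|\le\pi/12$ and*
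$$|\bar\partial\tilde F(w)|\le Ke^{-\kappa(\operatorname{Re}w)^2}\qquad(\operatorname{Re}w\ge1).$$

*Proof.* Let $\sigma^2:=\mathrm E[Y^2]$. The functions $g$ and $\phi$ are holomorphic on $\operatorname{Re}t>0$. Using $\mathrm E[Y]=0$, we have there
$$|g(t)|\le|t|\,\mathrm E|Y|^3,\qquad|\phi(t)-1+\sigma^2t|\le\tfrac12|t|^2\,\mathrm E[Y^4].$$
We can therefore choose $K_2$ and then $\delta>0$ with $K_2\delta\le\sigma^2/4$, such that $\psi$ is holomorphic on the half-disc $\{\operatorname{Re}t>0,\ |t|<2\delta\}$ and satisfies
$$|\psi(t)-\sigma^2t|\le K_2|t|^2\tag{11}$$
on it. For $\operatorname{Re}w>0$, put $\tau(w):=\delta\,(\operatorname{Re}w)/w$, which lies in this half-disc. Define
$$F_0(w):=\int_0^{\tau(w)}t^{-1/2}g(t)\,e^{-w^2\psi(t)}\,\mathrm dt,$$
where the integral is taken along the segment.

For $t=\lambda\tau(w)$ with $0<\lambda\le1$, we have $\operatorname{Re}(w^2t)=\lambda\delta(\operatorname{Re}w)^2$ and $|w^2t^2|=\lambda^2\delta^2(\operatorname{Re}w)^2$. So (11) gives
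$$\operatorname{Re}\big(w^2\psi(t)\big)\ge\tfrac12\lambda\delta\sigma^2(\operatorname{Re}w)^2\ge0.$$
Hence $F_0$ is bounded. The integral is holomorphic as a function of $w$ and its upper endpoint jointly, and $\bar\partial\tau=\delta/(2w)$. For $\operatorname{Re}w\ge1$, it follows that
$$|\bar\partial F_0(w)|=\left|\frac{\delta}{2w}\,\tau^{-1/2}g(\tau)\,e^{-w^2\psi(\tau)}\right|\le Ke^{-\delta\sigma^2(\operatorname{Re}w)^2/2}.\tag{12}$$

Next let $|\arg w|\le\pi/6$, so that $\delta/2\le|\tau(w)|\le\delta$. By Cauchy's theorem, $F(w^2)-F_0(w)$ is the integral of the same integrand along the circular arc from $\tau(w)$ to $|\tau(w)|$, followed by the half-line $[|\tau(w)|,\infty)$.

On the arc, $|\arg(w^2t)|\le\pi/3$, so (11) gives $\operatorname{Re}(w^2\psi(t))\ge\delta\sigma^2|w|^2/8$. On the half-line, $\operatorname{Re}(w^2\psi(t))\ge\frac12\psi(\delta/2)|w|^2$, and $t^{-1/2}|g(t)|$ is integrable. Thus
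$$|F(w^2)-F_0(w)|\le Ke^{-\kappa|w|^2}\qquad(|\arg w|\le\pi/6).\tag{13}$$

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\pi/12,\pi/12]$ and is supported in $(-\pi/6,\pi/6)$. Set
$$\tilde F(w):=F_0(w)+\chi(\arg w)\big(F(w^2)-F_0(w)\big).$$
This function is bounded and $C^1$, and
$$\bar\partial\tilde F=(1-\chi(\arg w))\,\bar\partial F_0+\big(F(w^2)-F_0(w)\big)\,\bar\partial[\chi(\arg w)].$$
Since $|\bar\partial[\chi(\arg w)]|\le K/|w|$, the claim follows from (12) and (13). ∎

**Lemma A.3.** *Suppose that the function $\tilde F$ of Lemma A.2 vanishes at real points $0<\zeta_1<\zeta_2<\dots$ with $\zeta_n\to\infty$ and $\sum_n1/\zeta_n=\infty$. Then for every $\lambda>0$ there is a constant $K_\lambda$ such that $|\tilde F(x)|\le K_\lambda x^3e^{-2\lambda x}$ for all $x\ge2$.*

*Proof.* For each integer $N\ge2$, choose a finite set $\mathcal Z_N$ of these zeros, all at least $N$, with
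$$\lambda\le\sum_{\zeta\in\mathcal Z_N}\frac1\zeta\le\lambda+\frac1N.$$
Define
$$Q_N(w):=\prod_{\zeta\in\mathcal Z_N}\frac{\zeta+w}{\zeta-w},\qquad u_N(w):=\frac{\tilde F(w)Q_N(w)}{w^3}.$$
The poles of $Q_N$ are simple and lie at zeros of $\tilde F$, in the sector where $\tilde F$ is holomorphic. Hence $u_N$ is $C^1$ on $\operatorname{Re}w>0$ and holomorphic on $|\arg w|<\pi/12$. For fixed $N$, it is $\mathcal O(|w|^{-3})$ at infinity.

Let $\operatorname{Re}w\ge1$, and suppose that $\operatorname{Re}w=1$ or $|\arg w|\ge\pi/12$. Then $|\zeta-w|\ge\zeta/4$ for all $\zeta\in\mathcal Z_N$, so
$$\left|\frac{\zeta+w}{\zeta-w}\right|^2=1+\frac{4\zeta\operatorname{Re}w}{|\zeta-w|^2}\le\exp\left(\frac{64\operatorname{Re}w}{\zeta}\right).$$
This gives $|Q_N(w)|\le e^{32(\lambda+1)\operatorname{Re}w}$ at all such points. The Gaussian decay of $\bar\partial\tilde F$ absorbs this growth. With $K_\lambda$ independent of $N$, we conclude that
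$$|u_N(w)|\le K_\lambda|w|^{-3}\quad(\operatorname{Re}w=1),\qquad|\bar\partial u_N(w)|\le K_\lambda|w|^{-3}\quad(\operatorname{Re}w\ge1).$$

Apply the Cauchy–Pompeiu formula on half-discs exhausting $\operatorname{Re}w>1$. The contributions of the arcs tend to zero. For $x\ge2$, after enlarging $K_\lambda$, we obtain
$$|u_N(x)|\le\frac1{2\pi}\int_{\operatorname{Re}w=1}\frac{|u_N(w)|}{|w-x|}\,|\mathrm dw|+\frac1\pi\iint_{\operatorname{Re}w>1}\frac{|\bar\partial u_N(w)|}{|w-x|}\,\mathrm d^2w\le K_\lambda.$$
The last bound is uniform in $N$ and $x$, as one sees by splitting the area integral at $|w-x|=1$.

For fixed $x$, we have $\log\frac{\zeta+x}{\zeta-x}=2x/\zeta+\mathcal O(\zeta^{-3})$ as $\zeta\to\infty$. Therefore $Q_N(x)\to e^{2\lambda x}$ as $N\to\infty$. Passing to the limit gives $|\tilde F(x)|\,e^{2\lambda x}x^{-3}\le K_\lambda$. ∎
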